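# Optimal Data Segmentation for Non-Identifiable Analytic Time Series Models without Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving sum (MOSUM) statistics built from scores at a fixed inspection parameter need no model fit, but they can miss changes. We show that this loss can be removed, even when the model is not identifiable. We consider correctly specified models with a compact $p$-dimensional parameter set, whose conditional log-density is analytic in the parameter and depends on the past in a bounded, exponentially fading way. Examples are neural network autoregressions with bounded inputs and finite hidden Markov models with positive probabilities. For almost every choice of $2p+1$ inspection parameters, every change moves the expected scores by an amount comparable to the square root of its Kullback–Leibler divergence. A multiscale procedure with linear running time and model-dependent tuning constants then recovers an unbounded number of changes at the minimax separation and localization rates. For small changes, a larger but still fixed number of inspection parameters brings the procedure arbitrarily close to the exact detection boundary, and to the location estimator of an oracle that knows the parameters. If analyticity is weakened to infinite differentiability, the separation rate can be out of reach of every method.

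## 1 Introduction

Data segmentation splits a time series into stretches on which a model has constant parameters. For changes in the mean the problem is well understood. Moving sum procedures were analysed by Eichinger and Kirch (2018) and Cho and Kirch (2022), and minimax rates were determined by Verzelen et al. (2023). Exact detection constants for independent Gaussian data are given by Frick et al. (2014) and Jang and Walther (2024).

Kirch and Reckruehm (2022) carry the moving sum approach over to general estimating functions and find a trade-off. Their MOSUM-Wald statistic refits the model in every window. This is expensive, and it breaks down when distant parameters describe almost the same process, as in the neural network autoregressions of Kirch and Tadjuidje Kamgaing (2012). Their MOSUM-score statistic evaluates the estimating function at one *inspection parameter*. It is cheap, but it only finds the changes that are visible at that parameter. The remedy they suggest, recursive refitting, again rests on identifiability. Other work reduces the number of fits (Qian et al., 2023) or avoids them in linear regression (Cho and Li, 2025).

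We ask whether this trade-off is real: how much is lost by never fitting the model? We work with correctly specified models of fixed dimension $p$ that satisfy Assumption 2.1 below. It requires a compact parameter set, analyticity, an exponential moment, and a bounded and exponentially fading influence of the past. It places no condition on identifiability or on the Fisher information. For such models we prove the following.

1. Almost every choice of $2p+1$ inspection parameters, made before seeing the data, preserves the size of all changes up to one constant factor (Theorem 3.2). Some models need at least $p$.
2. With these inspection parameters, a linear-time procedure attains the minimax separation and localization rates for any number of changes at any mixture of scales (Theorem 3.4).
3. A fixed number of inspection parameters preserves a fraction $1-\varepsilon$ of the information in every sufficiently small change. If the parameter set is a box, $O(\log^p(1/\varepsilon))$ of them suffice (Theorem 3.3). For small changes the procedure then matches the exact detection boundary and the oracle maximum likelihood estimator of the location, up to any prescribed tolerance (Theorem 3.5).

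The tuning constants depend on the model and the inspection parameters, but not on the sample size or the changes.

The difficulty is uniformity near singular parameters. For instance, if $ab=a'b'$ and $b,b'$ are small, the neurons $a\tanh(bx)$ and $a'\tanh(b'x)$ differ to leading order by a multiple of $x^3$. The Fisher information at the origin is zero and says nothing about this direction. We control all such directions by resolving the singularities of the log-likelihood ratio as a function of *both* parameters.

Resolution of singularities is the basis of the singular learning theory of Watanabe (2009), where the true distribution is held fixed. Our Lemma C.1 is a two-parameter version of his standard form. Plummer (2026) compares moments and divergences along analytic curves through a fixed parameter. Generic values of a nuisance parameter were used for testing by Bierens (1990), and the idea of gaining efficiency by spanning the true score appears in Gallant and Tauchen (1996).

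The number $2p+1$ comes from a dimension count that is known to give *injectivity* (Sontag, 2002; Amir et al., 2023; Alberti et al., 2026). Wieck-Sosa and Shalizi (2026) apply it to identifiable time series models. Optimal rates need a linear lower bound on the signal, which is stronger than injectivity and than the Hölder stability of Cârstea (2026). Grohs and Trödler (2026) obtain a linear bound for point evaluations of networks on compact sets of regular parameters. Our bound concerns expected scores and includes the singular parameters.

Section 2 describes the model and the procedure. Section 3 contains the main results and the matching lower bounds. Section 4 verifies the assumption for observation-driven models, and Section 5 concludes. All proofs are in the appendix.

## 2 Data Segmentation Based on Several Inspection Parameters

### 2.1 Model and MOSUM-Score Statistics

Let $\mathcal X$ be a Polish space and $\nu$ a probability measure on it with full support. A history is a sequence $z\in\mathcal X^{\mathbb N}$, listed with the most recent value first, and $xz$ is the history obtained by placing $x$ in front of $z$. Histories carry the product topology. Put $\mathbb X_t=(X_t,X_{t-1},\dots)$, where $\mathbb X_0$ is fixed and known. We observe $X_1,\dots,X_n$, $n\ge2$, with
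$$P(X_t\in dx\mid \mathbb X_{t-1}=z)=f_{\theta_j}(xz)\,\nu(dx),\qquad k_{j-1}<t\le k_j .$$
Here $0=k_0<\dots<k_{q+1}=n$ and $f_{\theta_j}\ne f_{\theta_{j+1}}$. We call $(q,(k_j),(\theta_j))$ a *configuration*. All of it may depend on $n$.

Fix $\rho\in(0,1)$ and a continuous function $W:\mathcal X\to[1,\infty)$. For a measurable function $g$ of histories and an integer $r\ge0$, let $\|g\|_r$ be the smallest $c$ such that
$$|g(xz)|\le c\,W(x)^r,\qquad |g(xz)-g(xz')|\le c\,W(x)^r\rho^i$$
whenever $z$ and $z'$ agree in their first $i\ge0$ coordinates. Let $\mathcal B_r$ be the resulting Banach space, and write $\mathcal B=\mathcal B_1$ and $\|\cdot\|=\|\cdot\|_1$. Euclidean and spectral norms are denoted by $|\cdot|$.

**Assumption 2.1.** The parameter set $\Theta$ is a compact subset of a connected open set $U\subset\mathbb R^p$, and $f_\theta=\exp\ell_\theta$, where:

(a) Each $\ell_\theta$, $\theta\in U$, is continuous, and $\theta\mapsto\ell_\theta$ is real analytic from $U$ to $\mathcal B$. That is, it is locally given by power series that converge absolutely in norm.

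(b) For $\theta\in\Theta$ and every $z$, the function $x\mapsto f_\theta(xz)$ is a probability density. For some $c_0>0$,
$$\sup_{\theta\in\Theta,\,z}\int e^{c_0W(x)}f_\theta(xz)\,\nu(dx)<\infty .$$

By Lemma A.1, under a constant parameter $\theta$ the expectation of $g(\mathbb X_t)$ converges to a stationary value $E_\theta g$. For $\theta,\theta'\in\Theta$ put
$$L=L(\theta,\theta')=\ell_{\theta'}-\ell_\theta,\qquad \kappa^2=\kappa^2(\theta,\theta')=E_{\theta'}L-E_\theta L .$$
Thus $\kappa^2$ is the sum of the two Kullback–Leibler divergence rates. It does not depend on the parametrization. For a Gaussian mean change, $\kappa$ is the jump divided by the standard deviation. We write
$$\kappa_j=\kappa(\theta_j,\theta_{j+1}),\qquad \Delta_j=k_j-k_{j-1},\qquad \delta_j=\min(\Delta_j,\Delta_{j+1}).$$

The estimating function is the score $H(\cdot,\theta)=\nabla_\theta\ell_\theta$. Given inspection parameters $\tilde\theta_1,\dots,\tilde\theta_m\in U$, we stack the scores:
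$$\Phi=\big(H(\cdot,\tilde\theta_1)^T,\dots,H(\cdot,\tilde\theta_m)^T\big)^T,\qquad Y_t=\Phi(\mathbb X_t)\in\mathbb R^{mp}.$$
The procedure sees the data only through $Y_1,\dots,Y_n$. Let $\Sigma_\theta$ be their long-run covariance matrix under $\theta$, which may be singular. Let $\bar Y_{a,b}$ be the average of $Y_{a+1},\dots,Y_b$.

To estimate $\Sigma_\theta$, cut the time axis into blocks of length $2B$. For the $i$th block, let $V_i$ be $(2B)^{-1/2}$ times the sum of the $Y_t$ over its second half minus their sum over its first half. With a ridge parameter $\lambda>0$, set
$$\widehat\Psi_{a,b}=\lambda\,\mathrm{Id}+\text{average of }V_iV_i^T1_{\{|V_i|\le B\}}\text{ over the blocks contained in }(a,b],$$
where an empty average is zero. All eigenvalues of $\widehat\Psi_{a,b}$ lie in $[\lambda,\lambda+B^2]$. The **MOSUM-score statistic** of a triplet $I=(a,k,b)$ with $0\le a<k<b\le n$ is
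$$T_I=\big|\widehat\Psi_{a,b}^{-1/2}M_I\big|,\qquad M_I=\sqrt{\frac{(k-a)(b-k)}{b-a}}\,\big(\bar Y_{k,b}-\bar Y_{a,k}\big).$$

### 2.2 Segmentation Algorithm

Fix $R\ge2$, $K\ge12$, $\varepsilon\in(0,1]$ and $c_*>0$. The *bandwidths* are the powers of two $G$ with $K\log n\le G\le n$. A triplet has bandwidth $G$ if $a,k,b$ are multiples of $G$ and $b-a\le RG$. There are at most $R^2n/G$ such triplets.

**Step 1 (detection).** Call a triplet of bandwidth $G$, and its open interval $(a,b)$, *significant* if
$$T_I>D_n(G)=(1+\varepsilon)\sqrt{2\log(n/G)}+c_* .$$

**Step 2 (selection).** Go through the significant intervals in order of increasing length, and accept each one that is disjoint from those already accepted. Let $\hat q$ be the number of accepted intervals and $\tilde k_1<\dots<\tilde k_{\hat q}$ their midpoints. Put $\tilde k_0=0$ and $\tilde k_{\hat q+1}=n$.

**Step 3 (localization).** Let $G_j$ be the largest power of two not exceeding $\frac18\min(\tilde k_j-\tilde k_{j-1},\tilde k_{j+1}-\tilde k_j)$. Let $\bar k_j$ be a multiple of $G_j$ nearest to $\tilde k_j$. Let $\bar Y^-$ and $\widehat\Psi$ be the average and the covariance estimator on $(\bar k_j-2G_j,\bar k_j-G_j]$, and let $\bar Y^+$ be the average on $(\bar k_j+G_j,\bar k_j+2G_j]$. Set
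$$\hat L_t=(\bar Y^+-\bar Y^-)^T\widehat\Psi^{-1}\Big(Y_t-\frac{\bar Y^++\bar Y^-}2\Big),\qquad \hat k_j=\operatorname*{arg\,min}_{|k-\bar k_j|\le G_j}\ \sum_{t=\bar k_j-G_j+1}^{k}\hat L_t .$$

The scale-dependent threshold follows Dümbgen and Spokoiny (2001). Sparse triplets are used by Jang and Walther (2024), and the preference for short intervals by Baranowski et al. (2019).

The algorithm needs $m$ score evaluations per observation and $O(n)$ further operations. Indeed, there are $O(n/\log n)$ triplets. Each costs $O(1)$ in Step 1, using cumulative sums, and $O(\log n)$ in Step 2. The windows of Step 3 have total length $O(n)$.

### 2.3 Examples

The following models satisfy Assumption 2.1 on compact connected parameter sets; see Section 4.

**Neural network autoregression.** Let
$$X_t=g_\theta(\psi(X_{t-1}),\dots,\psi(X_{t-r}))+\sigma e_t .$$
Here $g_\theta$ is a tanh or logistic network of any fixed architecture, and $\psi$ is bounded and continuous, for example truncation at some level. The errors are i.i.d. Gaussian or Student with fixed degrees of freedom, and $\sigma>0$ may be part of the parameter. Units may be redundant, or may become active at a change point. Conditionally Poisson counts with log-intensity $g_\theta$ are also covered.

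**Recurrent models.** The network may instead take as input a state
$$s_{t-1}=\tanh(As_{t-2}+b\,\psi(X_{t-1})+c),\qquad |A|\le\rho_0<1 .$$
If $b=0$, the matrix $A$ cannot be identified.

**Hidden Markov models.** Take finitely many hidden states and symbols, with all transition and emission probabilities bounded away from zero. Let $f_\theta$ be the predictive density of the next symbol given the observed past. States with equal emission laws are allowed, so the effective number of states may differ between segments.

### 2.4 Threshold Selection

Fix $\alpha\in(0,1/2)$. We say that a statement holds *for large tuning constants* if it holds under the following two conditions. First, $B$ and $c_*$ exceed bounds that depend on the model and on $\Phi,\lambda,R,\varepsilon,\alpha$. Second, $K$ exceeds a bound that also depends on $B$ and $c_*$. Neither these bounds nor any constant below depends on $n$ or on the configuration.

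**Theorem 2.1.** *Let Assumption 2.1 hold. For large tuning constants, every $n$ and every configuration, with probability at least $1-\alpha$ each significant interval contains a change point. On this event $\hat q\le q$.*

## 3 Optimality of the Segmentation Procedure

### 3.1 Detectability

The signal of a change from $\theta$ to $\theta'$ is $\mathbf d=E_{\theta'}\Phi-E_\theta\Phi$. We call the inspection parameters **stable** if there are $0<c\le C<\infty$ with
$$c\,\kappa\le|\mathbf d|\le C\kappa\qquad\text{for all }\theta,\theta'\in\Theta .$$
Their **defect** is
$$\eta=\sup_{\theta,\theta'\in\Theta:\ \kappa>0}\ \inf_{\mathbf a\in\mathbb R^{mp}}\frac{\|L-\mathbf a^T\Phi\|}{\kappa}.$$
The defect measures the approximation error relative to the size of the change, however small that is. Both notions are controlled by the following fact.

**Proposition 3.1.** *Let Assumption 2.1 hold. The functions $L/\|L\|$, for $\theta,\theta'\in\Theta$ with $L\neq0$, form a relatively compact subset of $\mathcal B$. Both $E_{\theta'}L$ and $-E_\theta L$ lie between $c\|L\|^2$ and $C\|L\|^2$, with positive constants depending only on the model. In particular, $\kappa\asymp\|L\|$.*

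**Theorem 3.2.** *Let Assumption 2.1 hold. Lebesgue almost every $(\tilde\theta_1,\dots,\tilde\theta_{2p+1})\in U^{2p+1}$ is stable.*

The inspection parameters may therefore be drawn from any small ball, which need not contain any of the true parameters. The stability constant depends on the draw.

**Remark 3.1.** The order $p$ cannot be improved. Let $X_t=(y_t,\Xi_t)$ be i.i.d., where $\Xi_t$ is a $p\times p$ matrix of independent random signs and $y_t=\theta^T\Xi_t\theta+e_t$ with standard normal errors. Let $\Theta$ be the unit ball. A change from $0$ to a unit vector $\theta'$ has $\kappa=1$, and it moves the expected score at $\tilde\theta$ by $2\theta'\theta'^T\tilde\theta$. Any $p-1$ inspection parameters are thus blind to some such change.

The next theorem shows that more inspection parameters also recover the constant.

**Theorem 3.3.** *Let Assumption 2.1 hold.*

*(a) If $\tilde\theta_1,\tilde\theta_2,\dots$ are i.i.d. with a Lebesgue density on $U$, the defect of the first $m$ of them tends to zero almost surely.*

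*(b) If $\Theta$ is a box and the inspection parameters form the product grid of $s$ Chebyshev nodes per axis, then $\eta\le Ce^{-cs}$, with constants depending only on the model.*

*(c) There is $C_0\ge1$, depending only on the model, such that inspection parameters with $\eta<1/C_0$ are stable. For these there is $A=A(\Phi)$ such that, for all $\theta,\theta'\in\Theta$ and $\lambda>0$,*
$$\mathbf d^T(\Sigma_\theta+\lambda\,\mathrm{Id})^{-1}\mathbf d\ \ge\ \kappa^2\big(1-C_0\eta-C_0\kappa^{1/2}-A^2\lambda\big).\tag{1}$$

### 3.2 Consistency and Localization Rates

**Theorem 3.4.** *Let Assumption 2.1 hold and let the inspection parameters be stable. For large tuning constants there are $C_1,C,c>0$ with the following property. If*
$$\delta_j\kappa_j^2\ge C_1\log(en/\delta_j),\qquad j=1,\dots,q,\tag{2}$$
*then there is an event $\Omega_n$ of probability at least $1-2\alpha$ on which $\hat q=q$, and*
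$$P\big(\Omega_n\cap\{\kappa_j^2|\hat k_j-k_j|>x\}\big)\le Ce^{-cx}\qquad\text{for all }x>0\text{ and }j\le q .$$
*In particular, for a further constant $C'$, with probability at least $1-3\alpha$,*
$$\hat q=q\quad\text{and}\quad\max_{j\le q}\kappa_j^2|\hat k_j-k_j|\le C'\log(q+1).$$

Condition (2) is imposed on each change separately. Frequent large changes may therefore occur together with isolated small ones.

### 3.3 Exact Constants for Small Changes

Following Verzelen et al. (2023), define the *energy* of the $j$th change as
$$\mathcal E_j=\kappa_j\sqrt{\frac{\Delta_j\Delta_{j+1}}{\Delta_j+\Delta_{j+1}}}.$$
Our benchmark for localization is the maximum likelihood estimator of an oracle that knows the whole configuration except $k_j$:
$$\hat k_j^{\rm or}=\operatorname*{arg\,min}_{k_{j-1}\le k\le k_{j+1}}\ \sum_{t=k_{j-1}+1}^kL(\theta_j,\theta_{j+1})(\mathbb X_t).$$

**Theorem 3.5.** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1]$. There are $\eta_0\in(0,1/C_0)$ and $R_0$, depending only on the model and $\varepsilon$, such that the following holds for $\eta\le\eta_0$, $R\ge R_0$, $\lambda$ sufficiently small given $\Phi$, and large tuning constants.*

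*(a) There are $\kappa_0,C>0$ with the following property. Let $J\subset\{1,\dots,q\}$ be a non-empty set such that every $j\in J$ satisfies $\kappa_j\le\kappa_0$ and*
$$\mathcal E_j\ge(1+2\varepsilon)\Big(\sqrt{2\log(n/\delta_j)}+\sqrt{2\log|J|}\Big)+C.\tag{3}$$
*Then, with probability at least $1-\alpha$, each $k_j$ with $j\in J$ lies in a significant interval that contains no other change point. Nothing is assumed about the changes outside $J$.*

*(b) Consider a sequence of configurations satisfying (2), and indices $j=j_n$ with $\kappa_j\to0$ and $\delta_j\kappa_j^2\to\infty$. Then*
$$\limsup_{n\to\infty}P\big(\Omega_n\cap\{\kappa_j^2|\hat k_j-\hat k_j^{\rm or}|>\varepsilon\}\big)\le\varepsilon .$$
*Moreover, with a two-sided standard Wiener process $\mathbb B$,*
$$\kappa_j^2(\hat k_j^{\rm or}-k_j)\xrightarrow{\mathcal D}\operatorname*{arg\,min}_{u\in\mathbb R}\big(\mathbb B(u)+|u|/2\big).$$

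Up to the factor $1+2\varepsilon$, condition (3) is the one Jang and Walther (2024) obtain for a univariate Gaussian mean. The limit in (b) is the classical one (Yao, 1987). Neither the dimension nor the singularities of the model enter the leading terms. Part (a) concerns detection in Step 1. For the recovery of $q$ we obtain the optimal rate (2), but not the optimal constant.

### 3.4 Lower Bounds

The next bound holds in every model of our class and at every pair of parameters, even if that pair is known.

**Theorem 3.6.** *Let Assumption 2.1 hold and fix $\varepsilon\in(0,1)$. Let $P_0$ be the law of a configuration that has parameter $\theta$ on $N$ disjoint stretches of length $h$. Let $P_i$ arise from it by using $\theta'$ on the $i$th stretch. All of these may depend on $n$. If $N\to\infty$ and $h\,E_{\theta'}L\le(1-\varepsilon)\log N$, the total variation distance between $P_0$ and $N^{-1}\sum_{i=1}^NP_i$ tends to zero.*

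For detection, let $P_0$ have no change, let $n/h\to\infty$, and fill the middle third of the sample with the stretches. Under $P_i$ there are two changes, with $\delta_j=h$ and $\mathcal E_j^2\sim h\kappa^2$. Since $E_{\theta'}L\le\kappa^2$, they cannot be detected if $\delta_j\kappa_j^2\le(1-\varepsilon)\log(n/\delta_j)$. So the rate in (2) is optimal. If $\kappa\to0$, then $E_{\theta'}L\sim\kappa^2/2$ by Lemma A.2(c) and Proposition 3.1. The changes then cannot be detected if $\mathcal E_j\le(1-\varepsilon)\sqrt{2\log(n/\delta_j)}$. So the leading constant in (3) is optimal for bounded $|J|$.

For localization, let $P_0$ alternate between $\theta$ and $\theta'$ at $q\to\infty$ well separated change points. Place a stretch of length $h=\lfloor\log N/(2\kappa^2)\rfloor$ directly after each of the $N\sim q/2$ changes from $\theta'$ to $\theta$. Each $P_i$ moves one change point by $h$. No estimator can then have all errors below $h/2$ with probability above $1/2+o(1)$ under all of $P_0,\dots,P_N$. So the rate $\kappa^{-2}\log q$ in Theorem 3.4 is optimal.

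Finally, smoothness alone does not suffice, whatever the computational effort.

**Proposition 3.7.** *There is a model for independent observations with $p=1$ that satisfies Assumption 2.1 with "infinitely differentiable" in place of "real analytic" and has the following property. Along a sequence of sample sizes, no test has asymptotic worst-case power above its level against a certain family of single changes at $n/2$, although $n\kappa_1^2\to\infty$ uniformly over this family.*

## 4 Regularity Conditions for Observation-Driven Models

Suppose that the past enters through a recursively updated state:
$$s_\theta(xz)=F(\theta,s_\theta(z),x),\qquad \ell_\theta(xz)=\varphi(\theta,s_\theta(z),x).$$
The state and its derivative can then be updated at each inspection parameter in constant time per observation.

**Regularity Condition 4.1.** The set $\Theta$ is compact and connected, and the state space $\mathsf S\subset\mathbb R^d$ is compact and convex.

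(a) There is a complex neighbourhood of $\Theta\times\mathsf S$, not depending on $x$, on which $F$ and $\varphi$ are holomorphic in $(\theta,s)$, continuous in $(\theta,s,x)$ and real for real arguments. On it, $|F|\le C$ and $|\varphi|\le CW(x)$.

(b) On $\Theta\times\mathsf S\times\mathcal X$ the map $F$ takes values in $\mathsf S$, and $\partial_sF$ has operator norm at most $\rho_0<1$ with respect to some fixed norm on $\mathbb R^d$.

(c) For $(\theta,s)\in\Theta\times\mathsf S$ the functions $\exp\varphi(\theta,s,\cdot)$ are $\nu$-densities under which $e^{c_0W}$ has uniformly bounded expectation.

**Theorem 4.1.** *Regularity Condition 4.1 implies Assumption 2.1 for every $\rho\in(\rho_0,1)$. It holds for the models of Section 2.3.*

## 5 Conclusion

Under Assumption 2.1, optimal segmentation requires neither identifiability nor a single model fit. Scores at $2p+1$ generic parameters reduce the problem to a mean change problem of the same difficulty, up to a constant. For small changes, finitely many further scores bring that constant arbitrarily close to one.

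Three limitations remain. Unlike Kirch and Reckruehm (2022), we assume a correctly specified model. The influence of the past must be bounded, which excludes untruncated linear autoregressions. Finally, the constants come from compactness arguments and are not explicit. They may be large for large networks, and we have not studied how to calibrate the procedure in small samples.

# Appendix

## A Auxiliary Results on the Time Series

In this section all parameters lie in $\Theta$. Constants depend only on the model and on the exponents $r$ and $\gamma$. Put
$$P_\theta g(z)=\int g(xz)f_\theta(xz)\,\nu(dx).$$
We repeatedly use $|e^u-e^v|\le|u-v|(e^u+e^v)$ and $\|gg'\|_{r+r'}\le2\|g\|_r\|g'\|_{r'}$. Since $\|\ell_\theta\|$ is bounded on $\Theta$, we also have $f_\theta(xz)\ge f_*(x):=e^{-CW(x)}$ for some $C>0$.

**Lemma A.1.** *There are $\rho_1<1$ and positive linear functionals $E_\theta$, with $E_\theta1=1$ and $E_\theta P_\theta=E_\theta$, such that*
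$$\|P_\theta^kg-E_\theta g\|_0\le C\rho_1^k\|g\|_r\qquad(k\ge1,\ g\in\mathcal B_r).$$

*Proof.* We use a coupling in the spirit of Bressaud et al. (1999). Let $z,z'$ agree in their first $i$ coordinates. Then
$$|f_\theta(xz)-f_\theta(xz')|\le C\rho^iW(x)\big(f_\theta(xz)+f_\theta(xz')\big).$$
Hence $P_\theta:\mathcal B_r\to\mathcal B_0$ is bounded uniformly in $\theta$. Moreover, the two conditional laws are within total variation distance $\gamma_i=\min(1-\int f_*d\nu,\ C\rho^i)$.

Put $u_i=1-\prod_{l\ge i}(1-\gamma_l)$. This sequence decreases, $u_0<1$, and $u_i\asymp\gamma_i\asymp\rho^i$. For $\phi\in\mathcal B_0$, let $[\phi]$ be the smallest constant with $|\phi(z)-\phi(z')|\le[\phi]u_i$ for all $i\ge0$ and all such $z,z'$. A maximal coupling of the next observation gives
$$|P_\theta\phi(z)-P_\theta\phi(z')|\le[\phi]\big((1-\gamma_i)u_{i+1}+\gamma_iu_0\big)=[\phi]\big(u_i-\gamma_i(1-u_0)\big)\le\rho_1[\phi]u_i$$
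for some $\rho_1<1$. Thus $[P_\theta^k\phi]\le\rho_1^k[\phi]$. The intervals $[\inf P_\theta^k\phi,\sup P^k_\theta\phi]$ are nested and shrink geometrically to a point. For $\phi=P_\theta g$, call this point $E_\theta g$. The assertions follow. ∎

We use Gordin's martingale approximation (see Hall and Heyde, 1980). Define
$$\mathcal R_\theta g=\sum_{k\ge1}(P_\theta^kg-E_\theta g),\qquad g^\theta(xz)=g(xz)-E_\theta g+\mathcal R_\theta g(xz)-\mathcal R_\theta g(z).$$
Then $\|\mathcal R_\theta g\|_0+\|g^\theta\|_r\le C\|g\|_r$ and $P_\theta g^\theta=0$. Furthermore,
$$\sum_{t=a+1}^b\big(g(\mathbb X_t)-E_\theta g\big)=\sum_{t=a+1}^bg^\theta(\mathbb X_t)+\mathcal R_\theta g(\mathbb X_a)-\mathcal R_\theta g(\mathbb X_b).\tag{4}$$
The long-run covariance of $g,g'\in\mathcal B$ is $\langle g,g'\rangle_\theta=E_\theta(g^\theta g'^\theta)$. The seminorm $\sigma_\theta(g)=\langle g,g\rangle_\theta^{1/2}$ is at most $C\|g\|$. The matrix $\Sigma_\theta$ is the Gram matrix of the components of $\Phi$.

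**Lemma A.2.** *Let $L=L(\theta,\theta')$ and $\gamma\in(0,1)$.*

*(a) For $g\in\mathcal B_r$ we have $E_{\theta'}g-E_\theta g=E_{\theta'}(P_{\theta'}-P_\theta)g^\theta$. This is at most $C\|L\|\|g\|_r$ in absolute value.*

*(b) For $g,g'\in\mathcal B$,*
$$\sup|g^{\theta'}-g^\theta|\le C\|L\|^\gamma\|g\|,\qquad|\langle g,g'\rangle_{\theta'}-\langle g,g'\rangle_\theta|\le C\|L\|^{1/2}\|g\|\|g'\| .$$

*(c) For $g\in\mathcal B$ we have $E_{\theta'}g-E_\theta g=\langle L,g\rangle_\theta+O(\|L\|^{3/2}\|g\|)$. Each of $\sigma_\theta^2(L)$, $\sigma_{\theta'}^2(L)$, $-2E_\theta L$ and $2E_{\theta'}L$ equals $\kappa^2+O(\|L\|^{5/2})$.*

*Proof.* (a) The two remainder terms in $g^\theta$ have the same $E_{\theta'}$-value. Therefore $E_{\theta'}g-E_\theta g=E_{\theta'}g^\theta=E_{\theta'}P_{\theta'}g^\theta$, and we may subtract $P_\theta g^\theta=0$. The bound follows from $|f_{\theta'}-f_\theta|\le|L|(f_\theta+f_{\theta'})$.

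(b) The same inequality and telescoping give $\sup|P_{\theta'}^kg-P_\theta^kg|\le Ck\|L\|\|g\|$. Together with (a) and Lemma A.1,
$$\sup|\mathcal R_{\theta'}g-\mathcal R_\theta g|\le C\|g\|\sum_{k\ge1}\min(\rho_1^k,k\|L\|)\le C\|L\|^\gamma\|g\|.$$
This proves the first bound. For the second, also apply (a) to $g^\theta g'^\theta\in\mathcal B_2$.

(c) Taylor's formula gives
$$f_{\theta'}-f_\theta=Lf_\theta+O\big(L^2(f_\theta+f_{\theta'})\big)=\big(L+\tfrac12L^2\big)f_\theta+O\big(|L|^3(f_\theta+f_{\theta'})\big).$$
Integrating yields $\sup|P_\theta L|\le C\|L\|^2$ and $-2E_\theta L=E_\theta L^2+O(\|L\|^3)$. The $k$th term of $\mathcal R_\theta L$ is thus at most $C\min(\|L\|^2,\rho_1^k\|L\|)$, so that $\sup|L^\theta-L|\le C\|L\|^{3/2}$. Using (a) twice,
$$E_{\theta'}g-E_\theta g=E_{\theta'}P_\theta(Lg^\theta)+O(\|L\|^2\|g\|)=E_\theta(Lg^\theta)+O(\|L\|^2\|g\|).$$
Replacing $L$ by $L^\theta$ gives the first claim. Taking $g=L$ gives the claims for $\sigma_\theta^2(L)$ and $-2E_\theta L$. The other two follow by exchanging $\theta$ and $\theta'$. ∎

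**Lemma A.3.** *Let the parameter be $\theta$ on $(a,a+h]$ and let $g\in\mathcal B$. Put $S_i=\sum_{t=a+1}^{a+i}(g(\mathbb X_t)-E_\theta g)$ and $S^*=\max_{0\le i,i'\le h}|S_i-S_{i'}|$. Conditionally on $\mathbb X_a$:*

*(a) $E(S^*)^2\le C(h\sigma_\theta^2(g)+\|g\|^2)$.*

*(b) If $\|g\|\le c$, then $\log Ee^{S_h}\le h(\sigma^2_\theta(g)/2+C\|g\|^3)+C$.*

*(c) $P(S^*>y\|g\|)\le C\exp(-c\min(y^2/h,y))$ for all $y>0$.*

*Proof.* Part (a) follows from (4), Doob's inequality and Lemma A.1 applied to $(g^\theta)^2$.

For (b), let $v=P_\theta\big((g^\theta)^2\big)$. Then $\|v\|_0\le C\|g\|^2$ and $E_\theta v=\sigma_\theta^2(g)$. The function $\zeta=g^\theta+v^\theta/2$ satisfies
$$P_\theta\zeta=0,\qquad|\zeta|\le C\|g\|W,\qquad P_\theta\zeta^2=v+O(\|g\|^3).$$
For small $\|g\|$, Assumption 2.1(b) therefore gives $P_\theta e^\zeta\le\exp(v/2+C\|g\|^3)$. Hence
$$N_i=\exp\sum_{t=a+1}^{a+i}\Big(\zeta(\mathbb X_t)-\tfrac12v(\mathbb X_{t-1})-C\|g\|^3\Big)$$
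is a supermartingale with $N_0=1$. By (4), applied to both $g$ and $v$,
$$\log N_i=S_i-i\big(\sigma_\theta^2(g)/2+C\|g\|^3\big)+O(\|g\|).$$
This proves (b). For (c), apply the maximal inequality for non-negative supermartingales with $\pm sg/\|g\|$ in place of $g$, where $s$ is a small multiple of $\min(y/h,1)$. ∎

## B Proofs of Section 2.4

In this section and in Section D, constants may also depend on $\Phi$ and on the quantities fixed before them. Let $\mu_t=E_{\theta_j}\Phi$ for $k_{j-1}<t\le k_j$, and let $\bar M_I$ be $M_I$ with $\mu_t$ in place of $Y_t$. In the next two lemmas, $(a,b)$ contains at most one change point, and $\theta,\theta'$ are the parameters at times $a+1$ and $b$.

**Lemma B.1.** *Let $\tau>0$ and let $B$ be sufficiently large. If $|\Sigma_{\theta'}-\Sigma_\theta|\le\tau/2$, then*
$$P\big(|\widehat\Psi_{a,b}-\Sigma_\theta-\lambda\,\mathrm{Id}|>\tau\big)\le Ce^{-c(b-a)}.$$

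*Proof.* Consider a block on which the parameter is a constant $\vartheta$, and condition on its past. By (4) and Lemma A.1, $EV_iV_i^T=\Sigma_\vartheta+O(B^{-1/2})$. By Lemma A.3(c), $E|V_i|^4$ is bounded uniformly in $B$, so truncation changes this matrix by $O(B^{-2})$. For large $B$, the conditional mean of each summand is thus within $3\tau/4$ of $\Sigma_\theta$. The only possible exception is one block that straddles the change. All summands are bounded by $B^2$, and the Azuma–Hoeffding inequality, applied to each entry, completes the proof. ∎

**Lemma B.2.** *Let $\tau>0$, let $I$ have bandwidth $G$, and let $|\Sigma_{\theta'}-\Sigma_\theta|\le\lambda/2$. With $\Psi=\Sigma_\theta+\frac\lambda2\mathrm{Id}$,*
$$P\big(|\Psi^{-1/2}(M_I-\bar M_I)|>(1+\tau)x\big)\le Ce^{-x^2/2}\qquad\text{for }0\le x\le c\sqrt G .$$

*Proof.* We have $M_I-\bar M_I=\sum_tw_t(Y_t-\mu_t)$ with $\sum_t w_t^2=1$ and $|w_t|\le G^{-1/2}$. The interval $(a,b]$ splits into at most three pieces on which both the weight and the parameter are constant. Apply Lemma A.3(b) to them in turn, and use $\Sigma_\theta,\Sigma_{\theta'}\preceq\Psi$. For unit vectors $\mathbf e$ and $0\le y\le c\sqrt G$ this gives
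$$\log E\exp\big(y\,\mathbf e^T\Psi^{-1/2}(M_I-\bar M_I)\big)\le y^2/2+Cy^3/\sqrt G+C .$$
Take $y=\sqrt{1+\tau}\,x$. If $c$ is small, Markov's inequality shows that this projection exceeds $y$ with probability at most $Ce^{-x^2/2}$. Finally, take a union bound over a finite set of unit vectors such that $|\mathbf u|\le\sqrt{1+\tau}\max_{\mathbf e}\mathbf e^T\mathbf u$ for all $\mathbf u$. ∎

**Proof of Theorem 2.1.** Consider the triplets whose interval contains no change point. For them $\bar M_I=0$. Apply Lemma B.1 with $\tau=\lambda/2$. Outside an event of probability $Cn^{1-cK}$, all these triplets satisfy $\widehat\Psi_{a,b}\succeq\Psi$, and hence $T_I\le|\Psi^{-1/2}M_I|$.

Define $\varepsilon'>0$ by $1+\varepsilon'=(1+\varepsilon)^2/(1+\varepsilon/2)^2$, and apply Lemma B.2 with $\tau=\varepsilon/2$. Provided $D_n(G)\le c\sqrt G$, the probability that $|\Psi^{-1/2}M_I|>D_n(G)$ for one of these triplets is at most
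$$\sum_G\frac{R^2n}G\,C\Big(\frac Gn\Big)^{1+\varepsilon'}e^{-c_*^2/5}\le C'e^{-c_*^2/5}.$$
Choose $c_*$ so that this is at most $\alpha/2$. Then choose $K$ so that the proviso holds and $Cn^{1-cK}\le\alpha/2$ for all $n\ge2$. The accepted intervals are disjoint, so $\hat q\le q$ follows. ∎

## C Proofs of Section 3.1

We may assume that $L$ does not vanish identically on $U^2$. Let $\mathcal L\subset\mathcal B$ be the closed linear span of $\{L(w):w\in U^2\}$. Its elements are continuous functions.

We use Hironaka's theorem in the form stated by Atiyah (1970). Let $\phi\not\equiv0$ be real analytic near $w_0\in\mathbb R^{2p}$. Then there is a proper analytic map $\pi$ from a $2p$-dimensional analytic manifold onto a neighbourhood of $w_0$ with the following property. Every point of the manifold is the centre of local coordinates in which $\phi\circ\pi$ is a monomial times a non-vanishing analytic function.

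**Lemma C.1.** *Let $\mathcal Q=[-1,1]^{2p}$. There are finitely many charts $(\pi,\Gamma,\beta)$ such that the sets $\pi(\mathcal Q)$ cover $\Theta^2$ and*
$$L(\pi(u))=u^\beta\,\Gamma(u).$$
*Here $\beta$ is a multi-index, and $\pi$ and $\Gamma$ are analytic near $\mathcal Q$, with values in $U^2$ and $\mathcal L\setminus\{0\}$ respectively. Given a complex neighbourhood of $\Theta^2$, we can arrange that $\pi$ and $\Gamma$ are holomorphic near the closed unit polydisc and that $\pi$ maps it into this neighbourhood.*

*Proof.* Fix $w_0\in\Theta^2$. The ring of germs of real analytic functions at $w_0$ is Noetherian. Hence the ideal generated by the germs $w\mapsto L(w)(z)$, $z\in\mathcal X^{\mathbb N}$, is generated by finitely many of them, say $\phi_i(w)=L(w)(z^{(i)})$. This ideal is not zero, because $U^2$ is connected. Apply Hironaka's theorem to $\phi=\sum_i\phi_i^2$.

Take coordinates centred at a point of $\pi^{-1}(w_0)$. As $\phi\ge0$, the monomial has the form $u^{2\beta}$. Then $|\phi_i\circ\pi|\le C|u^\beta|$, so the Taylor series of each $\phi_i\circ\pi$ is divisible by $u^\beta$. By the choice of the $\phi_i$, the same holds for $L(\pi(u))(z)$ for every $z$.

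Consequently, the $\mathcal B$-valued Taylor coefficients of $L\circ\pi$ vanish unless their index dominates $\beta$. This gives $L\circ\pi=u^\beta\Gamma$ with $\Gamma$ analytic. The sum $\sum_i\Gamma(u)(z^{(i)})^2$ is the non-vanishing factor, so $\Gamma(u)\ne0$. Clearly $\Gamma(u)\in\mathcal L$ when $u^\beta\ne0$, and this extends to all $u$ by continuity.

Finitely many arbitrarily small open coordinate cubes cover the compact fibre $\pi^{-1}(w_0)$. Since $\pi$ is proper and onto, their images cover a neighbourhood of $w_0$. Cover $\Theta^2$ by finitely many such neighbourhoods and rescale the cubes. ∎

**Proof of Proposition 3.1.** Let $\mathcal S$ be the set of all $\pm\Gamma(u)/\|\Gamma(u)\|$, over all charts and all $u\in\mathcal Q$. It is a compact subset of $\mathcal L$ and contains every $L/\|L\|$.

The upper bounds follow from $\sup|P_\theta L|\le C\|L\|^2$ and symmetry. For the lower bound, $e^y-1-y\ge\frac12y^2\min(1,e^y)$ gives
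$$-P_\theta L(z)=\int(e^L-1-L)f_\theta\,d\nu\ge\tfrac12\|L\|^2\chi_g(z),$$
where $g=L/\|L\|$ and $\chi_g(z)=\int g(xz)^2f_*(x)\,\nu(dx)$.

Let $g_0\in\mathcal S$. It is continuous and not zero. So there are $c>0$ and non-empty open sets $O_0,\dots,O_i$ such that $|g_0|\ge2cW$ on all histories that begin in $O_0\times\dots\times O_i$. If $\|g-g_0\|<c$, then $|g|\ge c$ on these histories. For all $\theta\in\Theta$ it follows that
$$E_\theta\chi_g\ge\inf P_\theta^i\chi_g\ge c^2\prod_{l=0}^i\int_{O_l}f_*\,d\nu>0 .$$
By compactness of $\mathcal S$, we get $-E_\theta L\ge c'\|L\|^2$. Exchanging $\theta$ and $\theta'$ gives the bound for $E_{\theta'}L$. ∎

**Proof of Theorem 3.2.** The bound $|\mathbf d|\le C\kappa$ follows from Lemma A.2(a) and Proposition 3.1. For the lower bound it suffices to treat one chart. Let $\mathcal K$ be the closure of $\{u\in\mathcal Q:\pi(u)\in\Theta^2,\ u^\beta\ne0\}$.

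*Step 1: dividing the signal by the monomial.* For $u\in\mathcal K$, $(\theta,\theta')=\pi(u)$ and $g\in\mathcal B$, define
$$\bar f_u=\int_0^1f_\theta^{1-s}f_{\theta'}^s\,ds,\qquad \psi_{u,g}(z)=\int\big(\Gamma(u)\,g^\theta\bar f_u\big)(xz)\,\nu(dx),\qquad\Lambda_u(g)=E_{\theta'}\psi_{u,g}.$$
Geometric means of the two densities are at most $f_\theta+f_{\theta'}$. As in Lemma A.1, this yields $\|\psi_{u,g}\|_0\le C\|g\|$, so $\Lambda_u$ is a bounded linear functional. Since $f_{\theta'}-f_\theta=L\bar f_u$, Lemma A.2(a) gives
$$E_{\theta'}g-E_\theta g=u^\beta\Lambda_u(g).\tag{5}$$

The maps sending $u$ to $\Gamma(u)$, $\ell_\theta$ and $\ell_{\theta'}$ are Lipschitz on $\mathcal Q$. With Lemma A.2(b) we obtain $\sup|\psi_{u,g}-\psi_{v,g}|\le C|u-v|^\gamma\|g\|$ for $u,v\in\mathcal K$. Lemma A.2(a) controls the change in $E_{\theta'}$. Hence, for every $\gamma<1$,
$$|\Lambda_u(g)-\Lambda_v(g)|\le C|u-v|^\gamma\|g\|.\tag{6}$$

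*Step 2: the divided signal does not vanish identically.* If $u^\beta\neq0$, then (5) with $g=L$ and Proposition 3.1 give
$$\Lambda_u(\Gamma(u))=\kappa^2/u^{2\beta}\ge c\|\Gamma(u)\|^2 .$$
By continuity, $\Lambda_u(\Gamma(u))>0$ on all of $\mathcal K$. Since $\Gamma(u)\in\mathcal L$, the analytic function $\vartheta\mapsto\Lambda_u(\ell_\vartheta)$ is not constant on $U$. Its gradient $h_u(\vartheta)=\Lambda_u(H(\cdot,\vartheta))$ is therefore analytic and not identically zero. By (6), all its $\vartheta$-derivatives are $\gamma$-Hölder in $u$, locally uniformly in $\vartheta$.

*Step 3: counting dimensions.* Let $m=2p+1$ and choose $\gamma>2p/m$. Call $(\vartheta_1,\dots,\vartheta_m)$ *bad* if there is $u\in\mathcal K$ with $h_u(\vartheta_i)=0$ for all $i$. Each such zero has finite order. So for each $i$ there are a partial derivative $h_u^{(i)}$ of a component of $h_u$, possibly of order zero, and a coordinate $l_i$, such that
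$$h^{(i)}_u(\vartheta_i)=0\ne\partial_{l_i}h_u^{(i)}(\vartheta_i).$$
The bad tuples are thus covered by countably many compact sets of the form
$$\big\{(\vartheta_i)\in B_1\times\dots\times B_m:\ \text{there is }u\in\mathcal K\cap B_0\text{ with }h_u^{(i)}(\vartheta_i)=0\text{ for all }i\big\}.$$
Here the $B_i$ are closed rational boxes, and $|\partial_{l_i}h_u^{(i)}|\ge c>0$ on $B_i$ for all $u\in\mathcal K\cap B_0$.

In such a set, fix all coordinates of each $\vartheta_i$ except the $l_i$th. By monotonicity, $u$ determines at most one value $y_i(u)$ of the free coordinate. Moreover,
$$c\,|y_i(u)-y_i(v)|\le|h_u^{(i)}(y_i(v))|=|h_u^{(i)}(y_i(v))-h_v^{(i)}(y_i(v))|\le C|u-v|^\gamma .$$
The slice is therefore a $\gamma$-Hölder image in $\mathbb R^m$ of a subset of $\mathbb R^{2p}$. Its Hausdorff dimension is at most $2p/\gamma<m$. By Fubini's theorem, the bad tuples form a null set.

If $(\tilde\theta_i)$ is not bad, then $\max_i|h_u(\tilde\theta_i)|$ has a positive minimum over the compact set $\mathcal K$. By (5), $|\mathbf d|\ge c|u^\beta|\ge c'\|L\|\ge c''\kappa$. ∎

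**Proof of Theorem 3.3.** (a) Almost surely, the sequence is dense in the support of its law, which has positive Lebesgue measure. Let $\Lambda$ be a bounded linear functional on $\mathcal B$ that annihilates the components of all $H(\cdot,\tilde\theta_i)$. The gradient of the analytic function $\vartheta\mapsto\Lambda(\ell_\vartheta)$ vanishes on this support, and hence on $U$. So $\Lambda$ annihilates $\mathcal L$.

By the Hahn–Banach theorem, $\mathcal L$ lies in the closed span of these components. The distance to the span of the first $m$ scores therefore decreases to zero on $\mathcal S$, and the convergence is uniform by Dini's theorem. Since $\|L\|\le C\kappa$, the defect tends to zero.

(b) The map $\theta\mapsto\ell_\theta$ extends holomorphically to a complex neighbourhood of the box, with values in the complexification of $\mathcal B$. The Chebyshev interpolants of $\theta\mapsto H(\cdot,\theta)$ therefore converge at a rate $Ce^{-cs}$ on a sufficiently thin product $\mathcal N$ of ellipses around $\Theta$. This is the classical scalar result, applied to functionals of norm one.

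The components of the interpolants take values in the complex span $\mathcal V$ of the components of $\Phi$. Integrating along the segment from $\theta$ to $\theta'$ gives $\operatorname{dist}(L(\theta,\theta'),\mathcal V)\le Ce^{-cs}$ on $\mathcal N^2$.

Choose the charts of Lemma C.1 for the neighbourhood $\mathcal N^2$. They do not depend on $s$. On the unit torus $|u^\beta|=1$, so $\operatorname{dist}(\Gamma(u),\mathcal V)\le Ce^{-cs}$ there. The maximum principle in the quotient space by $\mathcal V$ extends this bound to the polydisc, and in particular to $\mathcal Q$. Take real parts, and use that $\|\Gamma\|$ is bounded below on $\mathcal Q$.

(c) Let $\mathbf a^T\Phi$ be a best approximation to $L$, with $\mathbf a$ its shortest coefficient vector. Then $\|L-\mathbf a^T\Phi\|\le\eta\kappa$ and $\|\mathbf a^T\Phi\|\le2\|L\|$. As the span is finite-dimensional, $|\mathbf a|\le A\kappa$. Let $\eta\le1$. Lemma A.2(a),(c) and Proposition 3.1 give, with $C$ depending only on the model,
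$$\mathbf a^T\mathbf d\ge\kappa^2(1-C\eta),\qquad\mathbf a^T\Sigma_\theta\mathbf a\le(\sigma_\theta(L)+C\eta\kappa)^2\le\kappa^2(1+C\eta+C\kappa^{1/2}).$$
The first inequality gives $|\mathbf d|\ge\kappa(1-C\eta)/A$, and hence stability. Inequality (1) follows from $\mathbf d^T\Psi^{-1}\mathbf d\ge2\mathbf a^T\mathbf d-\mathbf a^T\Psi\mathbf a$, which holds for every positive definite $\Psi$. ∎

## D Proofs of Sections 3.2–3.4

Write $\mathbf d_j$ for the signal of the $j$th change. For $g\in\mathcal B$, let $S_i^+(g)$ and $S_i^-(g)$ be the sums of $g(\mathbb X_t)$ over $(k_j,k_j+i]$ and $(k_j-i,k_j]$, centred at the stationary mean of the respective segment. We only use them within the two segments adjacent to $k_j$.

To see that the bandwidths below are available, note that for $M\ge e$ and $\delta\le n$,
$$\delta\ge M\log(en/\delta)\quad\Longrightarrow\quad\delta\ge\frac M{2\log M}\log n.\tag{7}$$
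For $\delta\le\sqrt n$ this is immediate. Otherwise use $\delta\ge M$ and $\log n<2\log\delta$.

**Proof of Theorem 3.4.** *Number of changes.* For each $j$, take the power of two $G\in(\delta_j/128,\delta_j/64]$ and a multiple $k$ of $G$ nearest to $k_j$. Put $I_j=(k-G,k,k+G)$. Since $\kappa$ is bounded, (2) and (7) show that $G$ is a bandwidth if $C_1$ is large.

The interval of $I_j$ contains $k_j$ and no other change point. By stability,
$$|\bar M_{I_j}|\ge\sqrt{G/8}\,|\mathbf d_j|\ge c\kappa_j\sqrt{\delta_j}.$$
By Lemma A.3(c) and (2), for large $C_1$,
$$P\big(|M_{I_j}-\bar M_{I_j}|>|\bar M_{I_j}|/2\big)\le Ce^{-c\delta_j\kappa_j^2}\le\alpha\delta_j/n .$$
Off this event, $T_{I_j}\ge(\lambda+B^2)^{-1/2}|\bar M_{I_j}|/2>D_n(G)$, again by (2). Let $\Omega_n$ be the event that all $I_j$ are significant and that every significant interval contains a change point. Since $\sum_j\delta_j\le n$, Theorem 2.1 gives $P(\Omega_n)\ge1-2\alpha$.

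On $\Omega_n$, the interval of $I_j$ is either accepted or meets an accepted interval that is no longer. That accepted interval contains a change point within $\delta_j/16$ of $k_j$, which must be $k_j$. So each $k_j$ lies in its own accepted interval, of length at most $\delta_j/32$. By disjointness there are no further accepted intervals. Hence $\hat q=q$ and $|\tilde k_j-k_j|\le\delta_j/64$.

*Windows.* It follows that on $\Omega_n$
$$\tfrac{31}{512}\delta_j<G_j\le\tfrac{33}{256}\delta_j,\qquad|\bar k_j-k_j|\le\tfrac45G_j.\tag{8}$$
The two outer windows of Step 3 therefore lie in the segments to the left and to the right of $k_j$. At most four deterministic pairs $(G_j,\bar k_j)$ satisfy (8). A union bound thus lets us treat the windows as fixed.

*Localization.* Let $\mu^-$ and $\mu^+$ be the values of $\mu_t$ before and after $k_j$, and let $1\le h\le\delta_j$. Suppose that, for both signs,
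$$|\bar Y^\pm-\mu^\pm|\le\tau|\mathbf d_j|,\qquad|S_i^\pm(\Phi)|\le\tau i|\mathbf d_j|\quad(h\le i\le\delta_j).\tag{9}$$
For such $i$, the objective function at $k_j\pm i$ minus its value at $k_j$ has the form
$$i\,(\mathbf d_j+\mathbf r_1)^T\widehat\Psi^{-1}(\mathbf d_j/2+\mathbf r_2),\qquad|\mathbf r_1|,|\mathbf r_2|\le2\tau|\mathbf d_j| .$$
This is positive if $\tau$ is small in terms of $\lambda$ and $B$. So (9) implies $|\hat k_j-k_j|<h$.

Apply Lemma A.3(c) to the outer windows, and to the stretches of length $\min(2^{l+1}h,\delta_j)$, $l\ge0$, on either side of $k_j$. The probability that (9) fails is at most $C\sum_{l\ge0}\exp(-c2^lh\kappa_j^2)$. For $h\kappa_j^2\ge1$ this is at most $C'e^{-ch\kappa_j^2}$. An error larger than $\delta_j$ is impossible on $\Omega_n$, and the asserted bound is trivial for $x\le1$. This proves the exponential bound. The last claim follows by a union bound over $j$. ∎

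**Proof of Theorem 3.5(a).** Choose $\tau\in(0,\varepsilon)$ with $(1-\tau)^2(1+2\varepsilon)\ge1+\varepsilon$. Let $r$ be a large integer, and let $R_0\ge4r^2$.

For $j\in J$, take the power of two $G\in(\delta_j/(2r),\delta_j/r]$. Put $A_1=\min(\Delta_j,r\delta_j)$ and $A_2=\min(\Delta_{j+1},r\delta_j)$. Round $k_j-A_1$ up, $k_j+A_2$ down, and $k_j$ to the nearest multiple of $G$. This gives a triplet $I=(a,k,b)$ with $b-a\le4r^2G$, whose interval contains $k_j$ and no other change point.

Its two windows have lengths $A_i(1+O(1/r))$, and their averages of $\mu_t$ differ by $(1+O(1/r))\mathbf d_j$. Also,
$$A_1^{-1}+A_2^{-1}\le(1+1/r)(\Delta_j^{-1}+\Delta_{j+1}^{-1}).$$
Hence, if $r$ is large in terms of $\tau$, then $\bar M_I=s\,\mathbf d_j$ with $s\ge(1-\tau)\mathcal E_j/\kappa_j$.

Since $\delta_j\kappa_j^2\ge\mathcal E_j^2$, condition (3) with $C\ge1$ gives $\delta_j\ge\kappa_0^{-2}\log(en/\delta_j)$. By (7), a small $\kappa_0$ makes $G/\log n$ as large as we wish. In particular, $G$ is a bandwidth. By Lemma A.2(b) and Proposition 3.1, a small $\kappa_0$ also gives $|\Sigma_{\theta_{j+1}}-\Sigma_{\theta_j}|\le\lambda/4$.

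Lemmas B.1 and B.2 now show that, with probability at least $1-\alpha$, for all $j\in J$,
$$\Sigma_{\theta_j}+\tfrac\lambda2\mathrm{Id}\preceq\widehat\Psi_{a,b}\preceq\Sigma_{\theta_j}+2\lambda\,\mathrm{Id},\qquad|\widehat\Psi_{a,b}^{-1/2}(M_I-\bar M_I)|\le(1+\tau)\sqrt{2\log|J|}+C' .$$
If $\eta_0$, $\lambda$ and $\kappa_0$ are small, (1) yields $|\widehat\Psi_{a,b}^{-1/2}\mathbf d_j|\ge(1-\tau)\kappa_j$. Therefore
$$T_I\ge(1-\tau)^2\mathcal E_j-(1+\tau)\sqrt{2\log|J|}-C'\ge(1+\varepsilon)\sqrt{2\log(n/\delta_j)}+(1-\tau)^2C-C' .$$
Since $G>\delta_j/(2r)$, this exceeds $D_n(G)$ once $C$ is large. ∎

**Proof of Theorem 3.5(b).** Write $\theta,\theta',L,\kappa,\mathbf d$ for the quantities of the $j$th change. Let $Z_n(u)$ be the oracle's objective function at $k_j+\lfloor u/\kappa^2\rfloor$ minus its value at $k_j$. Define $\hat Z_n(u)$ in the same way from Step 3.

We first record a maximal inequality. Let $g=g_n$ satisfy $\|g\|=O(\kappa)$ and $\sigma_\theta(g),\sigma_{\theta'}(g)\le\tau\kappa$. Apply Lemma A.3(a) on stretches of length $2^lu_0/\kappa^2$, $l\ge0$, on either side of $k_j$. For $u_0\ge1$ and $y>0$ this gives
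$$\limsup_nP\big(|S_i^\pm(g)|>y\max(u_0,i\kappa^2)\text{ for some }i\big)\le\frac{C\tau^2}{y^2u_0},\tag{10}$$
where $C$ depends only on the model.

*Step 1: the oracle.* By Lemma A.2(c) and Proposition 3.1, the stationary means of $L$ before and after the change are $\mp\frac12\kappa^2(1+o(1))$. Its long-run variances are $\kappa^2(1+o(1))$.

In (4), the remainder is $O(\kappa)$ and the martingale differences have conditional fourth moments $O(\kappa^4)$. Their conditional variances are given by functions of norm $O(\kappa^2)$ in $\mathcal B_0$. By Lemma A.3(a), the sum of these variances over $u/\kappa^2$ steps therefore tends to $u$ in probability. The martingale functional central limit theorem (Hall and Heyde, 1980) now shows that $Z_n$ converges in distribution to $\mathbb B(u)+|u|/2$, uniformly on compact sets.

By (10), $Z_n(u)\ge|u|/4$ for all $|u|\ge u_0$ with probability at least $1-C/u_0-o(1)$. The limit process has an almost surely unique minimizer, so the limit law of $\hat k_j^{\rm or}$ follows.

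The same facts let us choose $u_0\ge1$, and then $y\in(0,1/8)$, depending only on the model and $\varepsilon$, such that the following holds with probability at least $1-\varepsilon/2-o(1)$:

- $Z_n(u)\ge|u|/4$ for all $|u|\ge u_0$;
- the set $\{|u|\le u_0:Z_n(u)\le\min Z_n+2yu_0\}$ has diameter at most $\varepsilon$.

By (8) and $\delta_j\kappa^2\to\infty$, the search range of Step 3 eventually contains $[-u_0,u_0]$. Suppose that on this search range
$$|\hat Z_n(u)-Z_n(u)|\le y\max(1,|u|).\tag{11}$$
Then, on the event just described, both minimizers lie in the above set, and so $\kappa^2|\hat k_j-\hat k_j^{\rm or}|\le\varepsilon$. It remains to show that (11) fails on $\Omega_n$ with probability at most $\varepsilon/2+o(1)$.

*Step 2: known means and covariance.* Put
$$\mathbf b=(\Sigma_\theta+\lambda\,\mathrm{Id})^{-1}\mathbf d,\qquad\bar\mu=(\mu^++\mu^-)/2,\qquad g=\mathbf b^T(\Phi-\bar\mu)-L .$$
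Then $\|g\|=O(\kappa)$. By Lemma A.2(c) and $\mathbf b^T\Sigma_\theta\mathbf b\le\mathbf b^T\mathbf d$,
$$0\le\sigma_\theta^2(g)=\mathbf b^T\Sigma_\theta\mathbf b-2\mathbf b^T\mathbf d+\kappa^2+o(\kappa^2)\le\kappa^2-\mathbf b^T\mathbf d+o(\kappa^2).$$
By Lemma A.2(b), $\sigma_{\theta'}^2(g)=\sigma_\theta^2(g)+o(\kappa^2)$. The two stationary means of $g$ are $\pm\frac12(\kappa^2-\mathbf b^T\mathbf d)+o(\kappa^2)$.

Let $\tau>0$. If $C_0\eta_0+A^2\lambda\le\tau^2/2$, then (1) shows that both variances and both absolute means are eventually at most $\tau^2\kappa^2$. Choose $\tau$ small in terms of $y$, $\varepsilon$ and the model. By (10), the uncentred sums of $g(\mathbb X_t)$ on either side of $k_j$ are then bounded by $\frac y2\max(1,|u|)$ with probability at least $1-\varepsilon/4-o(1)$. This choice fixes $\eta_0$ independently of $\Phi$, and then the bound on $\lambda$.

*Step 3: estimated means and covariance.* Put $\hat{\mathbf b}=\widehat\Psi^{-1}(\bar Y^+-\bar Y^-)$ and $\hat\mu=(\bar Y^++\bar Y^-)/2$. Then
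$$\hat L_t-L(\mathbb X_t)=g(\mathbb X_t)+(\hat{\mathbf b}-\mathbf b)^T(Y_t-\bar\mu)-\hat{\mathbf b}^T(\hat\mu-\bar\mu).$$
For each of the at most four possible windows, $\bar Y^\pm-\mu^\pm=O_P(\delta_j^{-1/2})=o_P(\kappa)$. The last term is therefore $o_P(\kappa^2)$, and it contributes $o_P(1)\max(1,|u|)$ to the sums.

By (10), applied to the components of $\kappa\Phi$, there is a constant $C_2$ with the following property. With probability at least $1-\varepsilon/4-o(1)$, the sums of $Y_t-\bar\mu$ on either side of $k_j$ are bounded by $C_2\max(1,|u|)/\kappa$. The constant $C_2$ does not depend on $B$. By Lemma B.1, a large $B$ ensures that $|\hat{\mathbf b}-\mathbf b|\le y\kappa/(4C_2)$ with probability tending to one. Together with Step 2, this proves (11) with the required probability. ∎

**Proof of Theorem 3.6.** We use a truncated second moment argument. The density of $P_i$ with respect to $P_0$ is $Q_i=\exp\sum_tL(\mathbb X_t)$, where the sum runs over the $i$th stretch.

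Condition on the past of that stretch. By Lemma A.3(a) and Proposition 3.1, the second moment of $\log Q_i-hE_{\theta'}L$ under $P_i$ is at most $ChE_{\theta'}L\le C\log N$. So the conditional $P_i$-probability of $Q_i>N^{1-\varepsilon/2}$ is $O(1/\log N)$, uniformly in $i$ and in the past.

Let $Q_i'=Q_i1_{\{Q_i\le N^{1-\varepsilon/2}\}}$. Under $P_0$, its conditional mean is $1-O(1/\log N)$ and its conditional variance is at most $N^{1-\varepsilon/2}$. By orthogonality of martingale differences, $N^{-1}\sum_iQ_i'\to1$ in $L^2(P_0)$. Also, $Q_i-Q_i'$ has $P_0$-expectation $O(1/\log N)$. Hence $N^{-1}\sum_iQ_i\to1$ in $L^1(P_0)$. ∎

**Proof of Proposition 3.7.** Let $\mathcal X=\Theta=[0,1]$, let $\nu$ be Lebesgue measure, and let $W=1$. Take a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\chi(1/2)=1$. Set
$$f_\theta(x)=1+\sum_{l\ge1}\sum_{i=1}^{2^l}e^{-l^2}\chi\big(4^l(\theta-2^{-l})-i+1\big)\cos(2\pi ix).$$
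The bumps have disjoint supports in $\theta$, and $e^{-l^2}4^{lr}\to0$ for every $r$. So $f_\theta\ge1-e^{-1}$, and $\theta\mapsto\log f_\theta$ is infinitely differentiable with values in $\mathcal B$.

Let $n=2\lceil le^{2l^2}\rceil$. At time $n/2$, let the parameter change from $0$ to the centre of one of the $2^l$ bumps of level $l$. Then $\kappa_1^2\sim e^{-2l^2}/2$, so $n\kappa_1^2\sim l\to\infty$. By orthogonality of the cosines, the $\chi^2$-divergence of the uniform mixture of these alternatives from the law without a change is
$$2^{-l}\big((1+e^{-2l^2}/2)^{n/2}-1\big)\le2^{-l}e^{(l+1)/2}\to0 .\qquad∎$$

## E Proofs of Section 4

**Proof of Theorem 4.1.** We continue the recursion to complex parameters, as Han and Marcus (2006) do for hidden Markov chains. Extend the norm in (b) to $\mathbb C^d$ by assigning to $u+iv$ the supremum over $t$ of the norm of $u\cos t+v\sin t$. This preserves the operator norms of real matrices.

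Let $\mathsf S_r$ be the closed complex $r$-neighbourhood of $\mathsf S$, which is convex. By Cauchy's estimates, there is $r>0$ such that $\partial_sF$ has norm at most $\rho$ for all $s\in\mathsf S_r$, all $x$, and all complex $\theta$ within $r$ of $\Theta$. If $\theta$ is within $r'\le r$ of $\Theta$, then $F(\theta,\cdot,x)$ maps $\mathsf S_r$ into $\mathsf S_{\rho r+Cr'}$. For small $r'$ it is thus a $\rho$-contraction of $\mathsf S_r$ into itself.

Started from the remote past, the iterates converge uniformly to a limit $s_\theta(z)$. This limit is holomorphic in $\theta$ and continuous in $z$. It changes by at most $C\rho^i$ if $z$ is altered beyond its $i$th coordinate. By (a) and Cauchy's estimate for $\partial_s\varphi$, the function $\ell_\theta$ is pointwise holomorphic in $\theta$ and bounded in $\|\cdot\|$ on the complex $r'$-neighbourhood of $\Theta$. Cauchy's formula then bounds the norms of its Taylor coefficients geometrically. This gives Assumption 2.1(a), with $U$ the real open $r'$-neighbourhood of $\Theta$. Assumption 2.1(b) follows from (c).

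For the neural network autoregression, the state is the vector of transformed lags. The update is a shift, which contracts a geometrically weighted maximum norm. The network is holomorphic near every compact real set of weights and inputs. We choose $\nu$ and $W$ as follows:

- for Gaussian errors, $\nu=N(0,1)$ and $W(x)=1+x^2$;
- for Student errors, $\nu$ is the error law and $W=1$;
- for counts, $\nu=\mathrm{Poi}(1)$ and $W(x)=1+x$.

For the recurrent model, take $\mathsf S=[-1,1]^d$ with the Euclidean norm and use $|\tanh'|\le1$.

For the hidden Markov model, let $c>0$ be a lower bound for all transition and emission probabilities. The state is the vector of logarithms of the predictive state probabilities, taken modulo constants, with the norm $\max_is_i-\min_is_i$. Conditioning on a symbol is a translation in these coordinates. Multiplication by the transition matrix is a uniform strict contraction by Birkhoff (1957), since this norm induces Hilbert's projective metric. Take $\mathsf S$ to be the ball of radius $\log(1/c)$, $\nu$ uniform and $W=1$. Condition (a) holds because the alphabet is finite and all maps involved are real analytic. ∎
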